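\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}

\newcommand{\harp}{\upharpoonright}
\newcommand{\pl}{\mathrm{PL}}
\newcommand{\pdeep}{\text{-deep}_{\mathrm{PL}}}
\newcommand{\cp}{\mathrm{P}}
\newcommand{\zpp}{\mathrm{ZPP}}
\newcommand{\dt}{\mathrm{DTIME}}
\newcommand{\cexp}{\mathrm{EXP}}
\newcommand{\ce}{\mathrm{E}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\lowexp}{\mathrm{Low}(\mathrm{E},\mathrm{EXP})}
\newcommand{\iolin}{\textup{io-P/lin}}
\newcommand{\iopoly}{\textup{io-P/poly}}

\begin{document}

\title{Polylog Depth of Sets that are Low for $\ce$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moser constructed, for each $\varepsilon>0$, a $\lowexp$ set whose polylog depth has magnitude $\log^{1/(1+\varepsilon)}n$, and asked whether a deep set can be low for $\ce$. We show that for every constant $c$ there is a sparse set that is low for $\ce$ and has depth magnitude $c\log n$, and that for every $k$ there is a sparse $\lowexp$ set of magnitude $\log^k n$. We also show that lowness costs almost no depth: if some set in $\ce$ has a non-decreasing depth magnitude $m$, then for every $0<\varepsilon<1$ some set that is low for $\ce$ has magnitude $m(n-n^{\varepsilon})-\varepsilon\log n$. It follows that a single set that is low for $\ce$ can have magnitude $c\log n$ for all $c$ iff $\ce\not\subseteq\iolin$, and can have every polylogarithmic magnitude iff $\cexp\not\subseteq\iopoly$. Relative to some oracle, our unconditional magnitudes are the largest possible.

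Keywords: Bennett logical depth; time bounded Kolmogorov complexity; lowness; exponential time.
\end{abstract}

\section{Introduction}

Logical depth, due to Bennett \cite{bennett}, singles out the sequences that record the outcome of a long computation. The prefixes of such a sequence have descriptions that are shorter than any quickly decodable description, and the size of this gap is the depth magnitude. In computability theory a deep set can still be a weak oracle. Moser and Stephan \cite{ms} found a deep set that is low, and Downey, McInerney and Ng \cite{dmn} found one that is in addition recursively enumerable.

Several versions of depth have been proposed for complexity theory \cite{afmv,dm,moser13}. Our subject is Moser's polylog depth \cite{moser}, which compares descriptions decodable in polylogarithmic time with descriptions decodable in quasipolynomial time. The matching notions of a weak oracle are lowness for $\ce$, meaning $\ce^A=\ce$, and the less demanding property $\lowexp$, meaning $\ce^A\subseteq\cexp$. Book, Orponen, Russo and Watanabe \cite{borw} gave a set outside $\cp$ that is low for $\ce$, but as explained in \cite{moser} it has too few elements to be deep. The main theorem of \cite{moser} provides, for each $\varepsilon>0$, a $\lowexp$ set of depth magnitude $\log^{1/(1+\varepsilon)}n$. That paper ends by asking whether a deep set can be low for $\ce$.\footnote{The abstract of an earlier arXiv version of \cite{moser} speaks of lowness for $\ce$, but the theorem proved there gives a $\lowexp$ set, of magnitude $\log^{1/5}n$.} We know of no later progress on this question or on the magnitude.

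In this paper we answer the question positively and raise the magnitude at the same time. For every integer $c\geq1$ we construct a set that is low for $\ce$, has depth magnitude $c\log n$, and contains at most $c+3$ strings of each length. The same construction gives, for every $k$, a sparse $\lowexp$ set of magnitude $\log^k n$ (Theorem \ref{t.main}). These results are unconditional.

Next we ask how deep a low set can be. Every set that is low for $\ce$ belongs to $\ce$, and we show that this is nearly the only restriction. If a set in $\ce$ has a non-decreasing depth magnitude $m$, then for every $0<\varepsilon<1$ some set that is low for $\ce$ has magnitude
$$m(n-n^{\varepsilon})-\varepsilon\log n .$$
The same holds for $\cexp$ and $\lowexp$ (Theorem \ref{t.transfer}). For the usual superlogarithmic magnitudes, linear ones included, only a factor $1-o(1)$ is lost.

This lets us say exactly what is needed to exchange the quantifiers in our first result. One set that is low for $\ce$ has magnitude $c\log n$ for all $c$ iff some language in $\ce$ defeats polynomial time with linear advice at almost all lengths. One such set has every polylogarithmic magnitude iff some language in $\cexp$ needs superpolynomial circuits at almost all lengths (Theorem \ref{t.advice}). So if Moser's question is read as asking for all polylogarithmic magnitudes at once, it is equivalent to a circuit lower bound. Both lower bounds fail relative to an oracle, and no relativizing argument gives larger magnitudes than Theorem \ref{t.main} (Theorem \ref{t.oracle}).

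In \cite{borw,moser} lowness comes from choosing Kolmogorov random elements, which an oracle machine is unable to find. We instead run the oracle machines during the construction and keep their long queries out of the set. This forbids only a tiny fraction of the strings of each length and leaves all others free. The method of freezing queries and coding into the unqueried strings is classical in oracle constructions, see in particular Wilson \cite{wilson} and Heller \cite{heller}. The diagonalization against short programs is also standard \cite{hm,moser}. For the second result we need to copy an arbitrary sequence around the forbidden positions, so that every prefix of the copy gives fast access to an almost equally long prefix of the original. This is a local, prefix by prefix form of the problem of writing to a memory with stuck cells, introduced by Kuznetsov and Tsybakov \cite{kt}. We solve it with two small error terms, and show that for general sequences both are necessary (Theorem \ref{t.sharp}).

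\section{Preliminaries}

Our notation mostly follows \cite{moser}. We write $\log n$ for $\lfloor\log_2 n\rfloor$, round other reals down where an integer is needed, and use $\leq^+$ for inequality up to an additive constant. Let $s_0,s_1,\ldots$ list the binary strings by length and then lexicographically. A set $A$ of strings is identified with its characteristic sequence $A[0]A[1]\cdots$, and $s_i$ is identified with position $i$ of that sequence. The strings of length $\ell$ occupy the interval
$$I_\ell=[2^\ell-1,\,2^{\ell+1}-2],$$
which we call \emph{level} $\ell$. We write $A\harp n$ for the first $n$ bits of $A$, and $A_{<\ell}$ for the set of strings in $A$ of length less than $\ell$. A set is sparse if it has at most polynomially many strings of each length. For a string $x$, the self-delimiting code $\hat x$ is $x$ with each bit doubled, followed by $01$. Numbers inside programs and inputs are written in binary.

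Time bounded Kolmogorov complexity is taken in the model of Allender et al.\ \cite{abkmr}. A fixed universal machine $U$ reads its program as an oracle, and simulates any other machine with a constant overhead in program length and a polynomial overhead in time. For a string $x$ of length $n$, put $x[n]=\bot$. We call $p$ a \emph{$t$-program} for $x$ if, for all $i\leq n$ and $\beta\in\{0,1,\bot\}$, the computation $U^p(i,\beta)$ halts within $t(n)$ steps, and accepts iff $x[i]=\beta$. The least length of a $t$-program for $x$ is $C^t(x)$. Plain complexity without a time bound is denoted $C(x)$. We use the families of time bounds $\pl=\{k\log^k n: k\geq1\}$ and $2^{\pl}=\{2^t:t\in\pl\}$.

Let $\ce=\dt(2^{O(n)})$ and $\cexp=\dt(2^{n^{O(1)}})$. A set $A$ is \emph{low for $\ce$} if $\ce^A=\ce$, and is $\lowexp$ if $\ce^A\subseteq\cexp$. Since $A\in\ce^A$, such a set lies in $\ce$, respectively in $\cexp$. Let $\ce^{X[\lin]}$ be the class of languages decidable with oracle $X$ in time $2^{O(n)}$ using only queries of length $O(n)$. Computing the answers to the queries directly shows that, for $k\geq1$,
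\begin{equation}\label{e.lin}
X\in\dt(2^{O(n^k)})\quad\Longrightarrow\quad \ce^{X[\lin]}\subseteq\dt(2^{O(n^k)}).
\end{equation}

Fix an enumeration $M_0,M_1,\ldots$ of the deterministic oracle machines such that $T$ steps of $M_e$ on input $x$ can be simulated in time polynomial in $e+|x|+T$. For every oracle $X$, the bounded halting problem
$$H^X=\{\hat e\,\hat T x:\ M_e^X\text{ accepts $x$ within $T$ steps}\}$$
belongs to $\ce^X$.

A language $L$ is in $\iolin$ if there are a polynomial time machine and a constant $c$ such that, for infinitely many $\ell$, some advice string of length at most $c\ell$ makes the machine decide $L$ on all of $\{0,1\}^\ell$. Allowing advice of length $\ell^c$ defines $\iopoly$, the class of languages with polynomial size circuits at infinitely many lengths.

\section{Polylog depth}

We recall the definition from \cite{moser}. There $m$ is an order function; it is convenient to allow any real valued function.

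\begin{definition}[Moser \cite{moser}]
A set $S$ is $m\pdeep$ if for each $t\in\pl$ there is a $t'\in2^{\pl}$ with
$$C^t(S\harp n)-C^{t'}(S\harp n)\geq m(n)\qquad\text{for almost all }n.$$
It is $\pl\pdeep$ if it is $m\pdeep$ for all $m\in\pl$.
\end{definition}

Enlarging $t$ makes the inequality harder to satisfy, and enlarging $t'$ makes it easier. So we may always assume that the time bounds are large enough for these complexities to be finite. For sets in $\cexp$ the second term is small, as observed in \cite{moser}.

\begin{lemma}\label{l.upper}
If $S\in\cexp$, then $C^{t'}(S\harp n)\leq^+\log n$ for some $t'\in2^{\pl}$.
\end{lemma}
\begin{proof}
The program consists of an exponential time algorithm for $S$ and the number $n$. It only runs the algorithm on strings of length at most $\log n$.
\end{proof}

Inside $\cexp$, depth is therefore a form of nonuniform hardness. The next lemma adapts to prefixes the connection between programs and circuits from \cite{abkmr}. For a set $S$, let $S^*$ be the language whose level $\ell$ is the string $S\harp 2^\ell$, for every $\ell$. If $S$ is in $\ce$ or in $\cexp$, then so is $S^*$.

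\begin{lemma}\label{l.advice}
Let $S\in\cexp$.
\begin{enumerate}
\item If $S$ is $c\log n\pdeep$ for all $c$, then $S^*\notin\iolin$. If $S$ is $\pl\pdeep$, then $S^*\notin\iopoly$.
\item If $S\notin\iolin$, then $S$ is $c\log n\pdeep$ for all $c$. If $S\notin\iopoly$, then $S$ is $\pl\pdeep$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts, $k=1$ gives the first statement and arbitrary $k\geq 1$ gives the second.

1. Suppose a polynomial time machine decides $S^*$ at infinitely many lengths $\ell$ with $O(\ell^k)$ bits of advice. The machine, the number $\ell$ and the advice form a program for $S\harp2^\ell$ that runs in time polynomial in $\ell$. So for some $t\in\pl$ we have $C^t(S\harp n)=O(\log^k n)$ for infinitely many $n$. Hence $S$ is not $c\log^k n\pdeep$ when $c$ is large.

2. Suppose $S$ is not $c\log^k n\pdeep$. By Lemma \ref{l.upper} there is a $t\in\pl$ such that, for infinitely many $n$, the string $S\harp n$ has a $t$-program $p$ of length $O(\log^k n)$. Level $\ell=\log n-1$ lies below $n$, and $n<2^{\ell+2}$. So we can decide $S$ on this level with advice $p$, by running $U^p(i,1)$ for $t(2^{\ell+2})$ steps. The time is polynomial in $\ell$ and the advice has length $O(\ell^k)$.
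\end{proof}

\section{Lowness and depth}

Our main result gives deep sets that are low for $\ce$. At each level we first forbid the strings queried by short computations. Among the remaining strings we then choose a few, in a way that no short program predicts.

\begin{theorem}\label{t.main}
For all integers $c,k\geq1$ there is a $c\log^k n\pdeep$ set $A$, with at most $(c+3)(\ell+1)^{k-1}$ strings of each length $\ell$, such that
$$\ce^A\subseteq\dt(2^{O(n^k)}).$$
In particular $A$ is $\lowexp$, and if $k=1$ then $A$ is low for $\ce$.
\end{theorem}

We isolate the lowness argument, since it is used again in the next section. Fix an integer $d\geq3$ and put $u_\ell=\lfloor\ell/d\rfloor$. For a set $A$, let $F_\ell(A)$ be the set of strings of length $\ell$ that are queried during the first $2^{u_\ell}$ steps of some computation
$$M_e^{A_{<\ell}}(x)\qquad\text{with } e<u_\ell\text{ and }|x|<u_\ell .$$
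This set depends only on $A_{<\ell}$, and can be computed from it in time $2^{O(\ell)}$. Counting machines, inputs and steps gives
\begin{equation}\label{e.F}
|F_\ell(A)|\leq u_\ell4^{u_\ell}.
\end{equation}

\begin{lemma}\label{l.low}
If $A\cap F_\ell(A)=\emptyset$ for almost all $\ell$, then $\ce^A=\ce^{A[\lin]}$.
\end{lemma}

\begin{proof}[Proof (of Lemma \ref{l.low})]
Suppose the hypothesis holds for all $\ell\geq\ell_0$. Let $M_e^A$ decide $L$ in time $2^{an+a}$, where $a\geq1$ is an integer. Given an input $x$, put
$$T=2^{a|x|+a},\qquad \ell=\ell_0+d\,(e+a|x|+a+1).$$
For every $j\geq\ell$ we have $e<u_j$, $|x|<u_j$ and $T\leq2^{u_j}$. So every query of length $j$ in the first $T$ steps of $M_e^{A_{<j}}(x)$ lies in $F_j(A)$, and hence outside $A$. The oracles $A_{<j}$ and $A_{<j+1}$ differ only on elements of $A$ of length $j$. Therefore the first $T$ steps of $M_e(x)$ are the same with both oracles.

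By induction these steps are the same for all oracles $A_{<j}$ with $j\geq\ell$. Once $j>T$ they are also the same as with oracle $A$, because no query of length $j$ or more can be written in $T$ steps. Thus $M_e^{A_{<\ell}}(x)$ halts within $T$ steps, and accepts iff $x\in L$.

To decide $x$ it now suffices to query all strings of length less than $\ell=O(|x|)$ and then run $M_e^{A_{<\ell}}(x)$. So $L\in\ce^{A[\lin]}$. The reverse inclusion is trivial.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{t.main})]
Take $d=3$ and put
$$g_\ell=(c+2)(\ell+1)^k,\qquad r_\ell=(c+3)(\ell+1)^{k-1}.$$
The ratio $r_\ell(\ell-1-\log_2r_\ell)/g_\ell$ tends to $(c+3)/(c+2)>1$. So there is an $\ell_0$ such that for all $\ell\geq\ell_0$ we have $u_\ell4^{u_\ell}\leq2^{\ell-1}$, $r_\ell\leq 2^{\ell-1}$ and
\begin{equation}\label{e.count}
\binom{2^{\ell-1}}{r_\ell}\geq\left(\frac{2^{\ell-1}}{r_\ell}\right)^{r_\ell}\geq2^{g_\ell}.
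\end{equation}
For a program $p$, let
$$W_\ell(p)=\{i\in I_\ell:\ U^p(i,1)\text{ accepts within }2^\ell\text{ steps}\}.$$

We define $A$ level by level, leaving the levels below $\ell_0$ empty. For $\ell\geq\ell_0$, call each $r_\ell$-element subset of $I_\ell\setminus F_\ell(A)$ a candidate, and order the candidates lexicographically as increasing tuples. Let $A\cap I_\ell$ be the first candidate that differs from $W_\ell(p)$ for all $p$ with $|p|<g_\ell$. By \eqref{e.F} and \eqref{e.count} there are at least $2^{g_\ell}$ candidates, while there are fewer than $2^{g_\ell}$ such programs. So one of the first $2^{g_\ell}$ candidates is chosen. Each level of $A$ has at most $r_\ell$ elements, as required.

\begin{claim}
$\ce^A\subseteq\dt(2^{O(n^k)})$.
\end{claim}
Given $A_{<\ell}$, we compute $F_\ell(A)$ in time $2^{O(\ell)}$. We tabulate the sets $W_\ell(p)$ using at most $2^{g_\ell+\ell}$ runs of $2^\ell$ steps each, and compare them with the first $2^{g_\ell}$ candidates. This produces level $\ell$ in time $2^{O(\ell^k)}$. Summing over the levels gives $A\in\dt(2^{O(n^k)})$. The construction meets the hypothesis of Lemma \ref{l.low}, so the claim follows from \eqref{e.lin}.

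\begin{claim}
$A$ is $c\log^k n\pdeep$.
\end{claim}
Let $t\in\pl$, let $n$ be large, and put $\ell=\log n-1$. Then $I_\ell$ lies below $n$, and $t(n)\leq n/4\leq2^\ell$. Hence every $t$-program $p$ for $A\harp n$ satisfies $W_\ell(p)=A\cap I_\ell$, which forces $|p|\geq g_\ell=(c+2)\log^k n$. With $t'$ from Lemma \ref{l.upper},
$$C^t(A\harp n)-C^{t'}(A\harp n)\geq(c+2)\log^k n-\log n-O(1)\geq c\log^k n$$
for almost all $n$.
\end{proof}

\section{Coding and depth}

The class $\ce$ may well contain sets that are far deeper than those we can build by diagonalization. The following result moves almost all of their depth into a low set.

\begin{theorem}\label{t.transfer}
Let $B\in\ce$ (resp.\ $B\in\cexp$) and $0<\varepsilon<1$. There is a set $A$ that is low for $\ce$ (resp.\ $\lowexp$) and has the following property. For every non-decreasing function $m$, if $B$ is $m\pdeep$ then $A$ is
$$\bigl(m(n-n^\varepsilon)-\varepsilon\log n\bigr)\pdeep .$$
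\end{theorem}

The proof uses a reduction that nearly preserves the length of every prefix.

\begin{definition}\label{d.code}
A set $A$ \emph{codes} $B$ with \emph{advice} $\alpha(n)$ and \emph{lag} $\lambda(n)$ if there are a deterministic oracle machine $D$ and a bound $t\in\pl$ as follows. For almost every $n$ there are a string $a_n$ and a number $b(n)$ with
$$|a_n|\leq\alpha(n),\qquad n-\lambda(n)\leq b(n)\leq n,$$
such that for all $i\leq b(n)$ the computation $D^{A\harp n}(a_n,i)$ outputs $(B\harp b(n))[i]$ within $t(n)$ steps. It may query only positions $j\leq n$, and receives the answer $(A\harp n)[j]\in\{0,1,\bot\}$.
\end{definition}

Note that $D$ is not given $n$, and that it must output $\bot$ when $i=b(n)$.

\begin{lemma}\label{l.code}
For every set $B$ and every $0<\delta<1$ there is a set $A$ such that
\begin{enumerate}
\item $\ce^A=\ce^{B[\lin]}$,
\item $B\in\zpp^A$,
\item $A$ codes $B$ with advice $\delta\log n$ and lag $n^\delta$.
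\end{enumerate}
\end{lemma}

The idea is to copy $B$ into $A$, writing $0$ at the forbidden positions. A short header at the start of each level lists the errors made up to and including that level. The header may itself contain forbidden positions, so it has many slots for the list, and the advice points to an undamaged one.

\begin{proof}[Proof (of Lemma \ref{l.code})]
Choose an integer $d$ with $6/d<\delta$, define $u_\ell$ and $F_\ell=F_\ell(A)$ with this $d$, and put $w_\ell=8^{u_\ell}$. Choose $\ell_0\geq d$ such that for all $\ell\geq\ell_0$,
\begin{equation}\label{e.room}
2(\ell+1)^2u_\ell4^{u_\ell}\leq w_\ell\qquad\text{and}\qquad w_\ell^2\leq2^{\ell-1}.
\end{equation}
For $\ell\geq\ell_0$, the first $w_\ell^2$ positions of $I_\ell$ form the \emph{header} of level $\ell$. It is divided into $w_\ell$ \emph{slots} of $w_\ell$ consecutive positions. Every position outside the headers is a \emph{data position}. The data positions of a level form a final segment of it, containing at least half of the level.

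Let $\pi(0)<\pi(1)<\cdots$ enumerate the data positions. Then $\pi(i)\geq i$, and the level of $\pi(i)$ is at most $\log(2i+1)$. By adding up the numbers of data positions in successive levels, we can compute $\pi(i)$ in time polynomial in the length of $i$.

On the levels below $\ell_0$, let $A$ agree with $B$. For $\ell\geq\ell_0$, once $A_{<\ell}$ and hence $F_\ell$ are known, we define level $\ell$ as follows.
\begin{itemize}
\item For each data position $\pi(i)\in I_\ell$, put $A[\pi(i)]=0$ if $\pi(i)\in F_\ell$, and $A[\pi(i)]=B[i]$ otherwise.
\item Let $Z_\ell=\{\pi(i):\ B[i]=1\text{ and }\pi(i)\in F_{\ell_0}\cup\cdots\cup F_\ell\}$. Form the string $\tau_\ell$ by writing a $1$, then the elements of $Z_\ell$ in increasing order with $\ell+1$ bits each, and then padding with $1$s to length $w_\ell$.
\item Call a slot \emph{good} if it is disjoint from $F_\ell$. Write $\tau_\ell$ into each good slot, and fill the other slots with $0$s.
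\end{itemize}
By \eqref{e.F} we have $|Z_\ell|\leq(\ell+1)u_\ell4^{u_\ell}$, so by \eqref{e.room} the string $\tau_\ell$ is well defined. Also $|F_\ell|\leq w_\ell/2$, so at least half of the slots are good. A slot is good iff its first bit is $1$.

If $\ell\geq\ell_0$ and the level of $\pi(i)$ is at most $\ell$, then
\begin{equation}\label{e.decode}
B[i]=1\quad\Longleftrightarrow\quad A[\pi(i)]=1\ \text{ or }\ \pi(i)\in Z_\ell .
\end{equation}
Given a good slot of level $\ell$, the condition $\pi(i)\in Z_\ell$ can be tested in time polynomial in $\ell$, by binary search over the complete $(\ell+1)$-bit entries of the slot. The padding does no harm, because a padding entry has value $2^{\ell+1}-1$, which exceeds every position of level at most $\ell$.

\begin{claim}
$\ce^A=\ce^{B[\lin]}$ and $B\in\zpp^A$.
\end{claim}
We have $A\cap F_\ell=\emptyset$ for all $\ell\geq\ell_0$, so $\ce^A=\ce^{A[\lin]}$ by Lemma \ref{l.low}. Since $i\leq\pi(i)$, the construction computes $A_{<\ell}$ from $B_{<\ell}$, and it does so in time $2^{O(\ell)}$. Hence $\ce^A\subseteq\ce^{B[\lin]}$.

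To compute $B[i]$ from $A$, let $\ell$ be the maximum of $\ell_0$ and the level of $\pi(i)$, so that $\ell\leq|s_i|+O(1)$. Scanning the header of level $\ell$ finds a good slot in time $2^{O(\ell)}$, and then \eqref{e.decode} gives $B[i]$. Thus $\ce^{B[\lin]}\subseteq\ce^A$. If we instead sample slots at random until we see a first bit $1$, the expected number of trials is at most two. Thus $B\in\zpp^A$.

\begin{claim}
$A$ codes $B$ with advice $\delta\log n$ and lag $n^\delta$.
\end{claim}
Let $n$ be large, and let $b(n)$ be the number of data positions below $n$. Positions below $n$ have level at most $\log n$, and $w_j^2\leq2^{6j/d}$. So
$$n-b(n)\leq(\log n+1)\,n^{6/d}\leq n^\delta .$$
Let $\ell\geq\ell_0$ be the level of $\pi(b(n)-1)$, the last data position below $n$. The header of level $\ell$ precedes this position, so it lies entirely below $n$. Let $a_n$ be $\hat\ell$ followed by the $3u_\ell$-bit number of a good slot of level $\ell$. Then
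$$|a_n|\leq(3/d)\log n+O(\log\log n)\leq\delta\log n .$$

On input $(a_n,i)$, the machine $D$ computes $\pi(i)$ and proceeds as follows.
\begin{itemize}
\item If the level of $\pi(i)$ exceeds $\ell$, it outputs $\bot$.
\item Otherwise it queries position $\pi(i)$, and outputs $\bot$ if the answer is $\bot$.
\item Otherwise it evaluates the right side of \eqref{e.decode} using the slot named by $a_n$, and outputs the result.
\end{itemize}
If $i<b(n)$, then all queries are below $n$ and the output is $B[i]$. Let $i=b(n)$. If the level of $\pi(i)$ exceeds $\ell$, the output is $\bot$. If not, then $\pi(i-1)$ and $\pi(i)$ are successive data positions of the same level, so they are adjacent. Since $\pi(i-1)<n\leq\pi(i)$, we get $\pi(i)=n$. The query is therefore allowed, and the output is again $\bot$. In all cases the running time is polynomial in $\log n$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{t.transfer})]
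Apply Lemma \ref{l.code} to $B$ with $\delta=\varepsilon/5$. By \eqref{e.lin}, the resulting set $A$ is low for $\ce$ (resp.\ $\lowexp$). In both cases $A\in\cexp$. Suppose $B$ is $m\pdeep$ with $m$ non-decreasing, and let $t\in\pl$. Throughout, $n$ is large and $b=b(n)$, so that $n/2\leq b\leq n$.

Let $p$ be a shortest $t$-program for $A\harp n$. Consider the program $\hat q\,\hat a_n\,p$, where the fixed instructions $q$ say the following. On input $(i,\beta)$, run $D(a_n,i)$, answer each query $j$ by running $U^p(j,\beta')$ for the three values of $\beta'$, and accept iff $D$ outputs $\beta$. This is a program for $B\harp b$. Its running time is polynomial in $\log n$, hence in $\log b$. So there is a $t_1\in\pl$ with
\begin{equation}\label{e.one}
C^{t_1}(B\harp b)\leq^+C^t(A\harp n)+2\delta\log n .
\end{equation}
Since $B$ is $m\pdeep$, there is a $t_2\in2^{\pl}$ with
\begin{equation}\label{e.two}
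C^{t_1}(B\harp b)-C^{t_2}(B\harp b)\geq m(b).
\end{equation}
Now let $p'$ be a shortest $t_2$-program for $B\harp b$, and let $v=n-b\leq n^\delta$. From $\hat v\,p'$ we find $b$ as the least $i$ for which $U^{p'}(i,\bot)$ accepts. This gives $n=b+v$, after which we compute any bit of $A\harp n$ by the exponential time algorithm for $A$. The total time is quasipolynomial in $n$. So there is a $t_3\in2^{\pl}$ with
\begin{equation}\label{e.three}
C^{t_3}(A\harp n)\leq^+C^{t_2}(B\harp b)+2\delta\log n .
\end{equation}
For almost all $n$ we obtain
\begin{align*}
C^t(A\harp n)-C^{t_3}(A\harp n)
&\geq C^{t_1}(B\harp b)-C^{t_2}(B\harp b)-4\delta\log n-O(1) &&\text{by \eqref{e.one}, \eqref{e.three}}\\
&\geq m(b)-\varepsilon\log n &&\text{by \eqref{e.two}}\\
&\geq m(n-n^\varepsilon)-\varepsilon\log n,
\end{align*}
where the last step uses that $m$ is non-decreasing.
\end{proof}

Taking $\varepsilon=1/2$ gives the following. Its hypotheses on $m$ hold for $\log^k n$ with $k>1$, and for $n^\gamma$ and $\gamma n$ with $0<\gamma<1$.

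\begin{corollary}\label{c.transfer}
Let $m$ be non-decreasing, with $m(n)/\log n\to\infty$ and $m(n-\sqrt n)/m(n)\to1$. If $\ce$ (resp.\ $\cexp$) contains an $m\pdeep$ set, then some set that is low for $\ce$ (resp.\ $\lowexp$) is $(1-o(1))\,m\pdeep$.
\end{corollary}

For a general set $B$, neither error term of Lemma \ref{l.code} can be reduced, except by shrinking the constant $\delta$. The reason is that a bit of $A$ with a short, quickly decoded address is determined by a much earlier part of $B$.

\begin{theorem}\label{t.sharp}
Let $B$ be Martin-L\"of random and let $\ce^A\subseteq\ce^{B[\lin]}$. Then $A$ does not code $B$ with advice $o(\log n)$ and lag $n/2$, nor with advice $\log n$ and lag $n^{o(1)}$.
\end{theorem}
\begin{proof}
We use two standard properties of a Martin-L\"of random $B$ (see \cite{dh}). It lies in only finitely many members of any uniformly r.e.\ sequence of open sets with summable measures, and it satisfies $C(B\harp N)\geq N-2\log N-O(1)$. Since $H^A\in\ce^{B[\lin]}$, there are a constant $K\geq1$ and an algorithm that, for every $r\geq1$, decides $H^A$ on the strings of length at most $r$ when given $B\harp2^{Kr}$.

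Suppose $D$ witnesses advice $o(\log n)$ and lag $n/2$. Let $\ell$ be large and $n=2^{\ell+2}$, so that $b(n)\geq2^{\ell+1}$. For $j<\ell$, a fixed machine with oracle $A$ computes $B[2^\ell+j]$ from $(\ell,a_n,j)$ in time polynomial in $\ell$, by running $D$. The corresponding instance of $H^A$ has length $o(\ell)$, so it can be decided from $B\harp2^\ell$. Hence there is a fixed partial computable function $f$ such that, for all large $\ell$, the $\ell$ bits following $B\harp2^\ell$ equal $f(B\harp2^\ell,a)$ for some $a$ with $|a|<\ell/2$. The sequences with this property at $\ell$ form an open set, r.e.\ uniformly in $\ell$, of measure at most $2^{1-\ell/2}$. This contradicts the first property.

Suppose $D$ witnesses advice $\log n$ and lag $n^{o(1)}$. Let $\ell$ be large, $n=2^\ell$ and $w=2^{\lfloor\ell/(2K)\rfloor}$. For $j<w$, a fixed machine with oracle $A$ computes $A[n+j]$ from $\hat\ell\,j$ in time polynomial in $\ell$. The corresponding instance of $H^A$ has length at most $\ell/(2K)+O(\log\ell)$, so it can be decided from $B\harp(n/2)$. In turn, $D$ computes $B\harp(n/2)$ from $A\harp n$ and $a_n$. So $A\harp(n+w)$ can be computed from $A\harp n$ and $a_n$. Given also $a_{n+w}$, we obtain $B\harp N$ for $N=b(n+w)$, by running $D$ on $i=0,1,\ldots$ until it outputs $\bot$. Thus $C(B\harp N)\leq n+O(\ell)$, whereas $n+w/2\leq N\leq2n$. This contradicts the second property.
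\end{proof}

\section{Advice and depth}

The set in Theorem \ref{t.main} depends on $c$ and $k$. Theorem \ref{t.transfer} shows that removing this dependence is exactly as hard as proving certain nonuniform lower bounds.

\begin{theorem}\label{t.advice}
\leavevmode
\begin{enumerate}
\item Some set that is low for $\ce$ is $c\log n\pdeep$ for all $c$ iff $\ce\not\subseteq\iolin$.
\item The following are equivalent:
\begin{enumerate}
\item some set that is low for $\ce$ is $\pl\pdeep$;
\item some $\lowexp$ set is $\pl\pdeep$;
\item $\cexp\not\subseteq\iopoly$.
\end{enumerate}
\item If for some $\gamma>0$ a language in $\ce$ needs circuits of size $2^{\gamma\ell}$ at almost all lengths $\ell$, then for some $\eta>0$ there is an $n^\eta\pdeep$ set that is low for $\ce$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. If $A$ is such a set, then $A\in\ce$, and $A^*\in\ce\setminus\iolin$ by Lemma \ref{l.advice}. Conversely, let $B\in\ce\setminus\iolin$. By the same lemma $B$ is $c\log n\pdeep$ for all $c$. Theorem \ref{t.transfer} with $\varepsilon=1/2$ gives a single set $A$, low for $\ce$, of magnitude $c(\log n-1)-\frac12\log n$ for all $c$. This exceeds $(c-1)\log n$ for large $n$.

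2. Clearly (a) implies (b). If $A$ witnesses (b), then $A^*$ witnesses (c) by Lemma \ref{l.advice}. Assume (c), and let $L\in\dt(2^{O(n^k)})\setminus\iopoly$. Let $B$ be the set of strings $x$ whose prefix of length $\lfloor|x|^{1/k}\rfloor$ is in $L$. Then $B\in\ce$. A polynomial size circuit for $B$ at length $\ell$ gives one for $L$ at length $\lfloor\ell^{1/k}\rfloor$, by setting the remaining inputs to $0$. So $B\notin\iopoly$, and $B$ is $\pl\pdeep$ by Lemma \ref{l.advice}. Theorem \ref{t.transfer} now gives (a), as in part 1.

3. Let $B$ be such a language, $t\in\pl$, and $p$ a $t$-program for $B\harp n$. Hardwiring $p$ into a circuit that simulates $U$ gives a circuit for $B$ at length $\ell=\log n-1$ of size at most $(|p|+t(n)+\ell)^K$, for an absolute constant $K$. Hence $|p|\geq n^{\gamma/(2K)}$ for large $n$. By Lemma \ref{l.upper}, $B$ is $n^{\gamma/(3K)}\pdeep$. Corollary \ref{c.transfer} gives the result with $\eta=\gamma/(4K)$.
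\end{proof}

The proof of Theorem \ref{t.main} remains valid when all machines, including $U$, have access to a fixed oracle. We finish by showing that no proof with this property yields larger magnitudes. Oracles that make exponential time easy for circuits or for probabilistic algorithms go back to Wilson \cite{wilson} and Heller \cite{heller}. For completeness we derive the form we need from Lemma \ref{l.code}, which also makes the oracle itself low.

\begin{theorem}\label{t.oracle}
There is a set $X$, low for $\ce$, with $\zpp^X=\cexp$, relative to which the following hold.
\begin{enumerate}
\item If a set that is low for $\ce$ is $m\pdeep$, then $m(n)\leq O(\log n)$.
\item If a $\lowexp$ set is $m\pdeep$, then $m(n)\leq\log^{O(1)}n$ for almost all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X$ be given by Lemma \ref{l.code} for $B=H^\emptyset\in\ce$ and $\delta=1/2$. Then $\ce^X=\ce$, and padding gives $\cexp^X=\cexp$. Since $B$ is complete for $\cexp$ and lies in $\zpp^X$, we have $\cexp\subseteq\zpp^X\subseteq\cexp^X=\cexp$.

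Let $S$ be low for $\ce$ (resp.\ $\lowexp$) relative to $X$. Then $S\in\ce^X=\ce$ (resp.\ $S\in\cexp^X=\cexp$). So some $M_e^\emptyset$ decides $S$ in time $T(x)=2^{a|x|^k+a}$, with $k=1$ in the first case. The map $x\mapsto\hat e\,\widehat{T(x)}\,x$ reduces $S$ to $B$ in polynomial time. It sends the positions below $n$ to positions below $N/2$, for some $N\geq n$ with $\log N=O(\log^k n)$. For large $n$ we have $b(N)\geq N/2$.

A program containing $n$, $N$ and $a_N$ can therefore compute any bit of $S\harp n$ by applying the reduction and running $D^{X\harp N}$. It has length $O(\log^k n)$, and with oracle $X$ it runs in time polynomial in $\log n$. So, relative to $X$, there is a $t\in\pl$ with $C^t(S\harp n)=O(\log^k n)$. This bounds every depth magnitude of $S$.
\end{proof}

\section{Discussion}

Theorem \ref{t.sharp} shows that the error terms of the coding in Lemma \ref{l.code} are needed for general sets $B$. It does not show that any loss is needed in Theorem \ref{t.transfer}, where $B$ is in $\cexp$ and the low set is not obliged to code $B$. For instance, if $\ce$ contains a $\log^2n\pdeep$ set, we obtain a set that is low for $\ce$ with magnitude $\log^2n-O(\log n)$. We do not know whether $\log^2n$ itself can then be reached.

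The low sets of Theorem \ref{t.main} have a bounded number of strings of each length, while those of Theorem \ref{t.transfer} are dense. A $\pl\pdeep$ set cannot be sparse, since its prefixes could then be described by listing their elements. It would be useful to have a version of Theorem \ref{t.transfer} in which $A\harp n$ contains only about $m(n)$ ones.

\begin{thebibliography}{99}

\bibitem{abkmr} E.~Allender, H.~Buhrman, M.~Kouck\'y, D.~van Melkebeek and D.~Ronneburger. Power from random strings. \emph{SIAM J. Comput.}, 35(6):1467--1493, 2006.

\bibitem{afmv} L.~Antunes, L.~Fortnow, D.~van Melkebeek and N.~V.~Vinodchandran. Computational depth: concept and applications. \emph{Theoret. Comput. Sci.}, 354:391--404, 2006.

\bibitem{bennett} C.~H.~Bennett. Logical depth and physical complexity. In \emph{The Universal Turing Machine: A Half-Century Survey}, pages 227--257. Oxford University Press, 1988.

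\bibitem{borw} R.~V.~Book, P.~Orponen, D.~A.~Russo and O.~Watanabe. Lowness properties of sets in the exponential-time hierarchy. \emph{SIAM J. Comput.}, 17(3):504--516, 1988.

\bibitem{dm} D.~Doty and P.~Moser. Feasible depth. In \emph{Computability in Europe (CiE 2007)}. Springer, 2007. arXiv:cs/0701123.

\bibitem{dh} R.~G.~Downey and D.~R.~Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{dmn} R.~Downey, M.~McInerney and K.~M.~Ng. Lowness and logical depth. \emph{Theoret. Comput. Sci.}, 702:23--33, 2017.

\bibitem{heller} H.~Heller. On relativized exponential and probabilistic complexity classes. \emph{Inform. and Control}, 71(3):231--243, 1986.

\bibitem{hm} S.~Homer and S.~Mocas. Nonuniform lower bounds for exponential time classes. In \emph{Mathematical Foundations of Computer Science (MFCS 1995)}. Springer, 1995.

\bibitem{kt} A.~V.~Kuznetsov and B.~S.~Tsybakov. Coding in a memory with defective cells. \emph{Problemy Peredachi Informatsii}, 10(2):52--60, 1974.

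\bibitem{moser13} P.~Moser. On the polynomial depth of various sets of random strings. \emph{Theoret. Comput. Sci.}, 477:96--108, 2013.

\bibitem{moser} P.~Moser. Polylog depth, highness and lowness for E. \emph{Inform. and Comput.}, 271:104483, 2020. arXiv:1602.03332.

\bibitem{ms} P.~Moser and F.~Stephan. Depth, highness and DNR degrees. \emph{Discrete Math. Theor. Comput. Sci.}, 19(4), 2017. arXiv:1511.05027.

\bibitem{wilson} C.~B.~Wilson. Relativized circuit complexity. \emph{J. Comput. System Sci.}, 31(2):169--181, 1985.

\end{thebibliography}

\end{document}
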